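# Curvature without Dimension: The Hessian Informed Zeroth-Order Optimizer Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

HiZOO (Zhao et al., 2025) spends a third forward pass per minibatch to estimate a diagonal Hessian, which then shapes its random probes. Its existing guarantee shows no benefit from this estimate, and each step reveals only one number about $d$ curvatures. We prove that the published update is nevertheless minimax optimal, with no dependence on $d$. Consider convex minibatch losses whose Hessians are comparable to an unknown diagonal matrix $D$, which may be arbitrarily ill-conditioned. With initial distance $R$ and noise level $\sigma$, HiZOO reaches error $\epsilon$ in

$$O\big(N^2(1+\sigma^2/\epsilon)\big)\ \text{ forward passes},\qquad N=\log\det(I+R^2D/\epsilon).$$

A lower bound matches this up to a constant factor, even for algorithms that are given $D$. When the curvatures decay like $i^{-\gamma}$ with $\gamma>1$, the optimal cost at constant noise is $\Theta(\epsilon^{-1-2/\gamma})$. MeZO, ZO-Adam and every other method built on isotropic difference quotients need $\Omega(\epsilon^{-2-1/\gamma})$.

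| Curvatures ($R=\sigma=1$, $d$ large) | Isotropic methods | HiZOO | Any method |
|---|---|---|---|
| $i^{-\gamma}$, $\gamma>1$ | $\Omega(\epsilon^{-2-1/\gamma})$ | $O(\epsilon^{-1-2/\gamma})$ | $\Omega(\epsilon^{-1-2/\gamma})$ |
| $2^{-i}$ | $\Omega(\epsilon^{-2})$ | $O(\epsilon^{-1}\log^4\frac1\epsilon)$ | $\Omega(\epsilon^{-1}\log^2\frac1\epsilon)$ |

Table 1: Forward passes needed for error $\epsilon$, with a bounded number of passes per minibatch.

## 1 Introduction

Zeroth-order optimizers fine-tune large models without backpropagation. MeZO (Malladi et al., 2023) does so with two forward passes along an isotropic Gaussian probe. When curvatures differ widely, the steepest coordinates dominate both the step size and the noise of this estimate.

Zhao et al. (2025) proposed HiZOO as a remedy. It adds a third pass, forms a second difference, and maintains a diagonal preconditioner. Their convergence theorem assumes that the preconditioner stays in a fixed range and uses nothing else about it. That theorem applies equally to the identity matrix, so it cannot distinguish HiZOO from MeZO.

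There are also reasons to doubt that the estimate helps. Fine-tuning runs for far fewer steps than there are parameters. The estimator in the published pseudo-code is biased, and its noise in a typical coordinate is much larger than its signal.

We show that the method works despite this, and that no other method has a better worst-case cost. Our contributions are as follows.

1. **What HiZOO learns.** Coordinate by coordinate, it tracks a damped diagonal Hessian whose damping decreases automatically (Proposition 3.4).
2. **A dimension-free guarantee.** The last iterate is $\epsilon$-accurate after $O(N^2(1+\sigma^2/\epsilon))$ steps (Theorem 3.5). We analyze the published pseudo-code with constant hyperparameters, and assume nothing about the quality of the learned preconditioner.
3. **Optimality.** A lower bound matches this at every noise level, including $\sigma=0$ (Theorem 4.1 and Corollary 4.2).
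4. **A polynomial separation.** No post-processing of MeZO's estimates achieves this rate (Theorem 4.3).

## 2 Related Works

**Isotropic zeroth-order optimizers.** Worst-case guarantees for random difference quotients (Spall, 1992) scale with $d$ (Ghadimi & Lan, 2013; Duchi et al., 2015). Malladi et al. (2023) and Yue et al. (2023) replace $d$ by traces of powers of the Hessian. Their probes are isotropic, so the largest curvatures still enter at full size. In our bound they enter through a logarithm.

**Zeroth-order optimizers with Hessian information.** Leventhal & Lewis (2011), Stich et al. (2016) and Ye & Zhang (2019) learn a Hessian from function values. The last work supplies the Gaussian identity behind HiZOO. Yu et al. (2023) obtain asymptotically optimal Hessian-dependent rates for noisy quadratics, and arXiv:2612.07429 treats strongly convex functions with Lipschitz Hessians. These methods estimate a full matrix, at a cost that grows with $d$. We know of no earlier proof that a preconditioner learned from function values is minimax optimal when the number of steps is far below $d$.

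**Tools.** Log-determinant potentials are standard in online learning (Hazan et al., 2007), and $N$ is the information gain of Srinivas et al. (2010). Our distance potential is a Moreau envelope, a device used for stochastic methods by Davis & Drusvyatskiy (2019). The lower bounds use Fano's method on a hypercube. They are related to the quadratic dimension dependence found by Shamir (2013), and to regression with few observed attributes (Cesa-Bianchi et al., 2011).

## 3 Methods

### 3.1 Preliminaries

We minimize $\mathcal L(\theta)=\mathbb E_{\mathcal B}\,\mathcal L(\theta;\mathcal B)$ over $\mathbb R^d$. Let $\theta^*$ be the minimizer, and write $\|x\|_D^2=x^\top Dx$.

**Definition 3.1.** At each step, a *$K$-point method* chooses $K$ points using the past and its own randomness. It then receives their losses on one fresh minibatch. Each loss counts as one forward pass.

**Assumption 3.2 (curvature).** Each $\mathcal L(\cdot;\mathcal B)$ is convex and $C^2$, and two derivatives commute with $\mathbb E_{\mathcal B}$. There are $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$ and $\kappa\ge1$ such that, for all $\theta$ and $x$,

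$$\nabla^2\mathcal L(\theta)\succeq D,\qquad \Big(\mathbb E_{\mathcal B}\big[(x^\top\nabla^2\mathcal L(\theta;\mathcal B)x)^2\big]\Big)^{1/2}\le\kappa\|x\|_D^2 .$$

**Assumption 3.3 (noise).** For every $i$, $\mathbb E_{\mathcal B}[(\partial_i\mathcal L(\theta^*;\mathcal B))^2]\le\sigma^2\lambda_i$.

It follows that $D\preceq\nabla^2\mathcal L\preceq\kappa D$, so $\kappa$ bounds the conditioning left after diagonal scaling. The $\lambda_i$ and their order are unknown, and their ratios are unrestricted. The Hessian may be non-diagonal and may vary with $\theta$, and minibatch Hessians may have rank one.

For example, take $\mathcal L(\theta;x,y)=\frac12(\langle x,\theta\rangle-y)^2$, with $x\sim\mathcal N(0,D)$ and $y=\langle x,\theta^*\rangle+\mathcal N(0,\sigma^2)$. This *Gaussian regression* problem satisfies both assumptions with $\kappa=\sqrt3$.

### 3.2 Hessian Informed Zeroth-Order Optimization

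The following is Algorithm 1 of Zhao et al. (2025), written in terms of the diagonal $h_t$ of their matrix $\Sigma_t^{-1}$. Operations on vectors are coordinatewise.

> **Algorithm 1 (HiZOO).** Given $\theta_0$ and positive $\alpha,\eta,\mu,\bar h$, set $h_{0,i}=\bar h$ for all $i$. For $t=0,\dots,T-1$:
>
> 1. Draw $\mathcal B$ and $u\sim\mathcal N(0,I_d)$ independently, and put $v=h_t^{-1/2}u$.
> 2. Evaluate $\ell=\mathcal L(\theta_t;\mathcal B)$ and $\ell_\pm=\mathcal L(\theta_t\pm\mu v;\mathcal B)$.
> 3. Put $p=\dfrac{\ell_+-\ell_-}{2\mu}$ and $q=\dfrac{\ell_++\ell_--2\ell}{2\mu^2}$.
> 4. Set $h_{t+1,i}=r_i\,h_{t,i}$, where $r_i=1-\alpha+\alpha|q|u_i^2$.
> 5. Set $\theta_{t+1}=\theta_t-\eta\,p\,h_{t+1}^{-1/2}u$.

Convexity gives $q\ge0$. Step 5 uses the updated preconditioner, which is correlated with the probe. The proof accounts for this.

### 3.3 Diagonal Hessian Estimator

Let $\mathbb E_t$ denote expectation given the history before step $t$. Define

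$$\bar q_t=\mathbb E_tq,\qquad \tilde\lambda_{t,i}=\mathbb E_t\,\partial_{ii}\mathcal L(\theta_t+\mu v)\in[\lambda_i,\kappa\lambda_i].$$

Gaussian integration by parts gives the exact identity

$$\mathbb E_t h_{t+1,i}=(1-\alpha+\alpha\bar q_t)\,h_{t,i}+\alpha\tilde\lambda_{t,i}. \tag{1}$$

The estimator's bias is the term $\bar q_th_{t,i}$. It rescales all coordinates by the same factor, which we record as

$$a_0=\bar h,\qquad a_{t+1}=(1-\alpha+\alpha\bar q_t)\,a_t .$$

This bias is useful, because it keeps $\operatorname{tr}(\Sigma_tD)$ bounded (Lemma A.2).

**Proposition 3.4.** *Suppose Assumption 3.2 holds and $\bar h\ge\operatorname{tr}D$. There is an absolute constant $C$ such that, for each $i$, with probability at least $1-C\alpha^2\kappa^2T$,*

$$\frac12\le\frac{h_{t,i}}{a_t\big(1+\alpha\sum_{s<t}\tilde\lambda_{s,i}/a_{s+1}\big)}\le\frac32\qquad\text{for all }t\le T .$$

*Proof.* See Appendix A.4.

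For a quadratic with Hessian $H$, this says $h_{t,i}\asymp a_t(1+b_tH_{ii})$, where $b_t$ is increasing and common to all coordinates. So HiZOO learns a multiple of the damped diagonal Hessian $b_t^{-1}I+\operatorname{diag}H$.

This suggests the rate. Informally, $\log\det(I+b_tD)$ grows by about $\alpha$ per step, and reaching damping $\epsilon/R^2$ requires $\alpha T\approx N$. The noise permits $\alpha^2T\lesssim1$. Together these give $T\approx N^2$.

### 3.4 Convergence Analysis

**Theorem 3.5.** *There are absolute constants $C_1,C_2$ with the following property. Suppose Assumptions 3.2 and 3.3 hold and $\|\theta_0-\theta^*\|\le R$. Let $\epsilon>0$, and take any*

$$N\ge\max\{1,\ \log\det(I+R^2D/\epsilon)\},\qquad T\ge C_2\,\kappa^7N^2\big(\kappa^2+\sigma^2/\epsilon\big).$$

*Run Algorithm 1 with*

$$\alpha=\frac{C_1\kappa^2N}{T},\qquad \eta=8\kappa\alpha,\qquad \mu^2\le\frac{\epsilon}{T},\qquad \operatorname{tr}D\le\bar h\le\frac{\epsilon\exp(N)}{R^2}.$$

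*Then $\mathcal L(\theta_T)-\mathcal L(\theta^*)\le\epsilon$ with probability at least $3/4$.*

*Proof.* See Appendix A.

The choice $\bar h=\epsilon\exp(N)/R^2$ is always admissible, since $\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$. The algorithm therefore needs no information about $D$ beyond the number $N$. We have not optimized the powers of $\kappa$.

## 4 Comparison with Other Zeroth-Order Methods

In this section $\theta_0=0$ and $\lambda_1\ge\dots\ge\lambda_d$. A method *succeeds* on a problem if its output has error at most $\epsilon$ with probability at least $3/4$. The proofs are in Appendix B.

### 4.1 Arbitrary Methods

**Theorem 4.1.** *Let $200\le k\le d$, $\lambda_kR^2\ge9\epsilon$ and $K\le k/8$. Suppose a $K$-point method, which may know $D$, succeeds in $T$ steps on every Gaussian regression problem with covariance $D$, noise level $\sigma\ge0$ and $\|\theta^*\|\le R$. Then*

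$$KT\ge10^{-6}\,k^2(1+\sigma^2/\epsilon).$$

**Corollary 4.2.** *Fix $\kappa\ge2$ and $K\ge3$. Consider all problems, in all dimensions, that satisfy Assumptions 3.2 and 3.3, $\|\theta^*\|\le R$ and $\log\det(I+R^2D/\epsilon)\le N$. For large $N$, the minimax number of forward passes over $K$-point methods is*

$$\Theta\big(N^2(1+\sigma^2/\epsilon)\big),$$

*and HiZOO attains it. The constants depend only on $\kappa$.*

*Proof.* The upper bound is Theorem 3.5. For the lower bound, apply Theorem 4.1 with $d=k=\lfloor N/\log10\rfloor$ and $D=(9\epsilon/R^2)I$. ∎

### 4.2 Isotropic Methods

An *isotropic method* chooses $\theta_t$ from the past and draws $u_t\sim\mathcal N(0,I_d)$. It observes only $u_t$ and

$$p_t=\frac{\mathcal L(\theta_t+\mu u_t;\mathcal B_t)-\mathcal L(\theta_t-\mu u_t;\mathcal B_t)}{2\mu}.$$

Its updates and output are otherwise arbitrary. This covers MeZO and its momentum, sign and Adam variants (Zhang et al., 2024).

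**Theorem 4.3.** *Let $J\subseteq\{4,\dots,d\}$ consist of $k\ge200$ indices with $\lambda_jR^2\ge9\epsilon$. Suppose an isotropic method, which may know $D$, succeeds in $T$ steps on every problem that satisfies Assumptions 3.2 and 3.3 with this $D$, $\kappa=1$ and $\|\theta^*\|\le R$. Then*

$$T\ge\frac{k^2\sigma^2}{1800\,\epsilon}\cdot\frac{\lambda_3}{\sum_{j\in J}\lambda_j}.$$

### 4.3 Rates on Test Spectra

Let $R=1$, $\lambda_i=i^{-\gamma}$ with $\gamma>1$, and $d\ge\epsilon^{-1/\gamma}$. Then

$$\log\det(I+D/\epsilon)\le\int_0^\infty\log(1+x^{-\gamma}/\epsilon)\,dx=O_\gamma(\epsilon^{-1/\gamma}).$$

Theorem 4.1 applies with $k=\lfloor(9\epsilon)^{-1/\gamma}\rfloor$. Hence the optimal cost for this particular spectrum is $\Theta(\epsilon^{-2/\gamma}(1+\sigma^2/\epsilon))$, and HiZOO attains it without knowing which coordinates are steep. Taking $J$ to be the indices in $(k/2,k]$ gives $\Omega(\sigma^2\epsilon^{-2-1/\gamma})$ for isotropic methods.

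For $\lambda_i=2^{-i}$, we have $N=O(\log^2(1/\epsilon))$, and Theorem 4.1 applies with $k\asymp\log(1/\epsilon)$. In Theorem 4.3, take the last 200 indices with $\lambda_j\ge9\epsilon$. This gives the second row of Table 1.

### 4.4 Hyperparameter Analysis

When $\sigma=0$, we may take $N=(T/(C_2\kappa^9))^{1/2}$. Then $\alpha$ and $\eta$ are multiples of $T^{-1/2}$ that depend only on $\kappa$. For fixed $\bar h\ge\operatorname{tr}D$ and small enough $\mu$, this single choice gives the optimal error $O(T^{-\gamma/2})$ for every $\gamma>1$.

Theorem 3.5 uses $\alpha T\ge1$. This differs from the default $\alpha=10^{-8}$, under which the estimates are reported to stay near their initial values (arXiv:2612.07143). The theorem describes the published update under a different tuning, and does not explain those runs.

## 5 Conclusion

For convex losses that are well conditioned after an unknown diagonal scaling, the minimax cost of zeroth-order optimization is the square of a log-determinant times $1+\sigma^2/\epsilon$. HiZOO attains this cost in every dimension, with three forward passes per step and $O(d)$ memory. Methods that only reweight isotropic estimates can be polynomially slower. Nonconvex losses, the low-memory variant HiZOO-L, and the optimal dependence on $\kappa$ are not covered here.

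## Appendix A: Detailed Convergence Analysis

### A.1 Notation

The letter $C$ denotes absolute constants that do not depend on $C_1$ or $C_2$. We choose $C_1\ge1$ first and then take $C_2$ large. Put

$$\epsilon_0=\epsilon/300,\qquad \nu=\kappa^2+\sigma^2/\epsilon,\qquad \delta=\kappa\eta^2\nu T\le64C_1^2/C_2 .$$

Thus $\delta$ is as small as we wish. Since $\eta T\ge\kappa N\ge1$, we have

$$\alpha^2\kappa^2T\le\delta,\qquad \alpha\kappa\le\kappa\eta\le\delta,\qquad \eta\nu\kappa N\le\delta. \tag{2}$$

Within one step we drop the index $t$ and mark time $t+1$ with a prime. There $\mathbb E$ means $\mathbb E_t$, and $\|\cdot\|_2$ is the conditional $L^2$ norm. Write

$$e=\theta-\theta^*,\quad f=\mathcal L(\theta)-\mathcal L(\theta^*),\quad w_i=\frac{\lambda_i}{h_i},\quad S=\sum_iw_i,\quad z_i=\frac{h_i}{a},\quad \bar r=1-\alpha+\alpha\bar q .$$

Then $a'=\bar ra$ and $z_i'=z_ir_i/\bar r$. Initially $z_i=1$ and $S_0\le1$. Assumption 3.2 gives

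$$\tfrac12\|e\|_D^2\le f\le\tfrac\kappa2\|e\|_D^2,\qquad \|\nabla\mathcal L\|_{D^{-1}}^2\le2\kappa f. \tag{3}$$

The proof uses a budget $\beta_t$ that decreases as the algorithm runs:

$$A_t=\eta\sum_{s<t}\frac1{a_s},\qquad \beta_0=\frac{400\kappa R^2}{\epsilon_0},\qquad \beta_t=\beta_0-2\kappa A_t .$$

Note that $\beta_{t+1}$ is known before step $t$. While $\beta\ge0$, define two potentials by

$$m_i=\frac{\beta\lambda_i}{z_i},\qquad \pi_i=\frac{m_i}{1+m_i},\qquad G=\sum_i\log(1+m_i),\qquad U=\sum_iz_i\pi_ie_i^2 .$$

The potential $G$ measures the curvature still to be learned. The potential $U$ is a squared distance that discounts flat coordinates, which removes the dimension from the noise terms. Using $\log(1+Mx)\le M\log(1+x)$ for $M\ge1$, we have

$$\sum_i\pi_i\le G,\qquad G_0\le C\kappa N,\qquad U_0\le R^2. \tag{4}$$

### A.2 Proof of Theorem 3.5

Define the stopping times

$$\tau_S=\min\{t:S_t>4\},\qquad \tau_\beta=\min\{t:\beta_{t+1}<0\},\qquad \tau_f=\min\{t:f_t\le\epsilon_0\},$$

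$$\tau_G=\min\Big\{t\le\tau_\beta:\ G_t+\alpha\sum_{s<t}S_s>80G_0\Big\},$$

with $\min\emptyset=\infty$. Let $\tau=\min\{T,\tau_S,\tau_\beta,\tau_G,\tau_f\}$.

**Step 1: the trace stays bounded.** By Lemma A.2 and (2), the event $E_1=\{\tau_S\le T\}$ has probability at most $1/20$.

**Step 2: a small error stays small.** By Lemma A.5,

$$(1+2/T)^{-t}(f_t+\epsilon_0)\mathbf 1\{t<\tau_S\}$$

is a supermartingale. Starting it at $\tau_f$ gives

$$\mathbb E\big[f_T\mathbf 1\{\tau_f\le T<\tau_S\}\big]\le2\exp(2)\,\epsilon_0<15\epsilon_0 .$$

Hence $E_2=\{\tau_f\le T<\tau_S,\ f_T>\epsilon\}$ has probability at most $1/20$.

It remains to show that $\tau_f\le T$ is likely. We may assume $f_0>\epsilon_0$.

**Step 3: the accumulated trace is small.** Let $\rho=C\alpha^2\kappa^2$ be as in Lemma A.3. By (2), $(1+\rho)^T\le2$. By that lemma,

$$(1+\rho)^{-t}G_t+\alpha\sum_{s<t}(1+\rho)^{-s-1}S_s,$$

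stopped at $\min\{T,\tau_S,\tau_\beta\}$, is a nonnegative supermartingale. By the maximal inequality, $E_3=\{\tau_G\le\min\{T,\tau_S,\tau_\beta\}\}$ has probability at most $1/40$.

**Step 4: the budget is unlikely to run out first.** For $t<\tau$ we have $f_t>\epsilon_0$ and $G_t\le C\kappa N$. The quantity $V$ of Lemma A.4 then satisfies $V\le C\nu f_t$. By (2), the term $C\eta V(G+1)$ in Lemma A.6 is at most $C\delta f_t\le f_t/2$. Therefore

$$\mathbb E_tU_{t+1}\le(1+1/T)U_t-\eta\epsilon_0/a_t .$$

Optional stopping and (4) give $\mathbb EA_\tau\le3R^2/\epsilon_0$.

Next, $\epsilon_0<f_0\le\kappa R^2\bar h/2$, so $2\kappa\eta/\bar h\le\beta_0$ and $\tau_\beta\ge1$. Also $a_t\ge a_{t-1}/2$, so $A_{t+1}\le3A_t$ for $t\ge1$. On the event $E_4=\{\tau=\tau_\beta\}$ we have $2\kappa A_{\tau+1}>\beta_0$, and hence $A_\tau>\beta_0/(6\kappa)$. Markov's inequality gives $\mathbb P(E_4)\le18/400<1/20$.

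**Step 5: time cannot run out first.** Outside $E_1\cup E_3\cup E_4$, either $\tau=\tau_f$, or $\tau=T<\min\{\tau_S,\tau_\beta,\tau_G\}$. Suppose the second case holds. By Lemma A.1(a),

$$\log\frac{a_T}{\bar h}\le\alpha\sum_{t<T}\Big(\frac{\kappa S_t}2-1\Big)\le40\kappa G_0-\alpha T .$$

On the other hand, $a_{t+1}\ge(1-\alpha)a_t$ and $\alpha T\ge1$, so

$$\frac{\beta_0}{2\kappa}\ge A_T\ge\frac{\eta}{a_T}\sum_{j=1}^T(1-\alpha)^j\ge\frac{2\kappa}{a_T}.$$

Combining these bounds with (4) and $\bar h\le\epsilon\exp(N)/R^2$ yields

$$\alpha T\le40\kappa G_0+\log\frac{\bar h\beta_0}{4\kappa^2}\le C\kappa^2N .$$

This contradicts $\alpha T=C_1\kappa^2N$ once $C_1>C$.

Thus $\tau_f\le T$ outside $E_1\cup E_3\cup E_4$. The total failure probability is at most $3/20+1/40<1/4$. ∎

### A.3 Lemmas

Lemmas A.1 and A.2 require only Assumption 3.2, $\bar h\ge\operatorname{tr}D$ and $\alpha\kappa\le1/8$. The others use the setting of Theorem 3.5.

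**Lemma A.1.** *If $S\le4$, then:*

- *(a) $S/2\le\bar q\le\kappa S/2$. In particular, $\bar r\in[3/4,5/4]$.*
- *(b) $\mathbb Er_i=\bar r+\alpha\tilde\lambda_i/h_i$.*
- *(c) $\|qu_i\|_2+\|qu_i^2\|_2\le C\kappa$, and $\|r_i-1\|_2+|\bar r-1|\le C\alpha\kappa$.*
- *(d) $\mathbb E[\bar r/r_i]\le1-\alpha w_i+C\alpha^2\kappa^2$.*

*Proof.* Taylor's formula gives

$$q=\frac12\int_{-1}^1(1-|s|)\,v^\top\nabla^2\mathcal L(\theta+s\mu v;\mathcal B)\,v\,ds .$$

Since $\|v\|_D^2=\sum_jw_ju_j^2$ has mean $S$, this proves (a).

Integrating by parts twice in $u_i$ gives

$$\mathbb E[(u_i^2-1)\,\mathcal L(\theta\pm\mu v)]=\mu^2\tilde\lambda_i/h_i .$$

The value $\ell$ is independent of $u$. Hence $\mathbb E[q(u_i^2-1)]=\tilde\lambda_i/h_i$, which proves (b) and (1).

Minkowski's inequality gives $\mathbb E_{\mathcal B}q^2\le\kappa^2\|v\|_D^4/4$. Gaussian moments of order at most eight are at most 105, so $\mathbb E[\|v\|_D^4u_i^{2n}]\le105S^2$ for $n=1,2$. This proves (c).

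For (d), use the identity

$$\frac{\bar r}{r_i}=1-\frac{r_i-\bar r}{\bar r}+\frac{(r_i-\bar r)^2}{\bar r\,r_i}.$$

By (b), (c) and $r_i\ge1-\alpha$, its mean is at most $1-\alpha w_i/\bar r+C\alpha^2\kappa^2$. Finally, $1/\bar r\ge1-C\alpha\kappa$ and $w_i\le4$. ∎

**Lemma A.2.** *$\mathbb P(\tau_S\le T)\le C\alpha^2\kappa^2T$.*

*Proof.* Suppose $S\le4$. Since $S'-S=\sum_iw_i(1/r_i-1)$, Lemma A.1(c) gives $\|S'-S\|_2\le C\alpha\kappa$. If also $S\ge2$, then $\bar r\ge1$ by (a), and (d) gives $\mathbb E(S'-S)\le C\alpha^2\kappa^2$.

The function $\varphi(s)=(s-2)_+^2$ satisfies

$$\varphi(S')\le\varphi(S)+2(S-2)_+(S'-S)+(S'-S)^2 .$$

Thus $\mathbb E\varphi(S')\le\varphi(S)+C\alpha^2\kappa^2$. Sum up to $\min\{T,\tau_S\}$, and use $\varphi(S_0)=0$ and $\varphi(S_{\tau_S})>4$. ∎

**Lemma A.3.** *If $S\le4$ and $\beta'\ge0$, then $\mathbb EG'\le(1+\rho)G-\alpha S$, where $\rho=C\alpha^2\kappa^2$.*

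*Proof.* We have $m_i=\beta aw_i$ and $\beta'a=\beta a-2\kappa\eta$. Therefore

$$m_i'=(m_i-2\kappa\eta w_i)\,\bar r/r_i ,$$

and the first factor is nonnegative. Lemma A.1(d) and $2\kappa\eta(1-\alpha w_i)\ge\alpha$ give

$$\mathbb Em_i'\le m_i-\alpha w_i(1+m_i)+\rho m_i .$$

By concavity of the logarithm,

$$\mathbb E\log(1+m_i')\le\log(1+m_i)-\alpha w_i+\rho\pi_i .$$

Sum over $i$ and apply (4). ∎

**Lemma A.4.** *Let $\Delta=\theta'-\theta$ and $V=\sigma^2+\kappa^2(f+\epsilon_0)$, so that $V\le300\nu(f+\epsilon_0)$. If $S\le4$, then for every $i$ and every $\pi\in[0,1]$ known before the step,*

$$\mathbb E[(1+r_i)\Delta_i^2]\le\frac{C\eta^2V}{h_i},\qquad \Big|\mathbb E\big[(1+\pi(r_i/\bar r-1))\Delta_i\big]+\frac{\eta\,\partial_i\mathcal L}{h_i}\Big|\le C\eta\sqrt{\frac V{Th_i}} .$$

*Proof.* Let $g=\nabla\mathcal L(\theta;\mathcal B)$. Any matrix $M\succeq0$ satisfies $(Me)_j^2\le M_{jj}\,e^\top Me$. Apply this to the minibatch Hessians along the segment from $\theta^*$ to $\theta$. Cauchy–Schwarz and the two assumptions give

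$$\mathbb Eg_j^2\le2\lambda_j(\sigma^2+\kappa^2\|e\|_D^2)\le4\lambda_jV .$$

Since $u$ is independent of $g$, it follows that

$$\mathbb E[\langle g,v\rangle^2u_i^2]\le3\sum_j\mathbb Eg_j^2/h_j\le CV .$$

Put $\psi_\pm=\ell_\pm-\ell\mp\mu\langle g,v\rangle$, which are nonnegative by convexity. Then

$$\psi:=p-\langle g,v\rangle=\frac{\psi_+-\psi_-}{2\mu},\qquad |\psi|\le\frac{\psi_++\psi_-}{2\mu}=\mu q .$$

Lemma A.1(c) and $\mu^2\le\epsilon/T$ give $\|\psi u_i\|_2^2\le CV/T$. Hence $\|pu_i\|_2^2\le CV$. The first claim follows from $\Delta_i=-\eta h_i^{-1/2}r_i^{-1/2}pu_i$ and $r_i\ge1/2$.

For the second claim, note that $\mathbb E[\langle g,v\rangle u_i]=h_i^{-1/2}\partial_i\mathcal L$. The remaining terms are bounded in total by

$$\eta h_i^{-1/2}\Big(\|\psi u_i\|_2+\|pu_i\|_2\,\|r_i^{-1/2}-1\|_2\Big)+\|\Delta_i\|_2\,\|r_i/\bar r-1\|_2 .$$

Both norms involving $r_i$ are at most $C\alpha\kappa\le C/\sqrt T$, by Lemma A.1(c) and (2). ∎

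**Lemma A.5.** *If $S\le4$, then $\mathbb E[f'+\epsilon_0]\le(1+2/T)(f+\epsilon_0)$.*

*Proof.* Smoothness gives $f'\le f+\langle\nabla\mathcal L,\Delta\rangle+\frac\kappa2\|\Delta\|_D^2$. Apply Lemma A.4 with $\pi=0$, and drop the nonpositive term $-\eta\sum_i(\partial_i\mathcal L)^2/h_i$. Cauchy–Schwarz and (3) give

$$\mathbb Ef'\le f+C\eta\sqrt{2\kappa f}\,\sqrt{VS/T}+C\kappa\eta^2VS\le(1+1/T)f+C\kappa\eta^2V .$$

The last term is at most $C\delta(f+\epsilon_0)/T\le(f+\epsilon_0)/T$. ∎

**Lemma A.6.** *If $S\le4$ and $\beta'\ge0$, then*

$$\mathbb EU'\le\Big(1+\frac1T\Big)U-\frac\eta a\Big(\frac32f-C\eta V(G+1)\Big).$$

*Proof.* The weights of $U$ have the variational form

$$z_i\pi_i=\min_{\pi\in\mathbb R}\big\{\pi^2z_i+(1-\pi)^2\beta\lambda_i\big\},$$

with minimizer $\pi_i$. Use the old $\pi_i$ as a candidate at time $t+1$, and put $\chi_i=1+\pi_i(r_i/\bar r-1)$. This gives

$$U'\le\sum_iz_i\pi_i\chi_i(e_i+\Delta_i)^2-\frac{2\kappa\eta}a\sum_i(1-\pi_i)^2\lambda_i(e_i+\Delta_i)^2. \tag{5}$$

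Split $e=y+\zeta$, where $y_i=\pi_ie_i$. We will repeatedly use $z_i\pi_i/h_i=\pi_i/a$. We expand the first sum in (5) into three parts, and then treat the second sum.

*Growth of the weights.* By Lemma A.1(b), (3) and $\eta=8\kappa\alpha$,

$$\mathbb E\sum_iz_i\pi_i\chi_ie_i^2=U+\frac{\alpha}{a\bar r}\sum_i\tilde\lambda_iy_i^2\le U+\frac{\eta f}{2a}.$$

*Cross term.* By Lemma A.4 and the inequality $2st\le s^2/T+Tt^2$,

$$2\,\mathbb E\sum_iz_i\pi_i\chi_ie_i\Delta_i\le-\frac{2\eta}a\langle\nabla\mathcal L,y\rangle+\frac UT+\frac{C\eta^2V}a\sum_i\pi_i .$$

Since $\theta-y=\theta^*+\zeta$, convexity and (3) give

$$\langle\nabla\mathcal L,y\rangle\ge\mathcal L(\theta)-\mathcal L(\theta^*+\zeta)\ge f-\tfrac\kappa2\|\zeta\|_D^2 .$$

*Quadratic term.* Since $0\le\chi_i\le1+2r_i$, Lemma A.4 gives

$$\mathbb E\sum_iz_i\pi_i\chi_i\Delta_i^2\le\frac{C\eta^2V}a\sum_i\pi_i .$$

*Decrease of the budget.* Using $(s+t)^2\ge s^2/2-t^2$, the last term of (5), including its sign, has mean at most

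$$-\frac{\kappa\eta}a\|\zeta\|_D^2+\frac{2\kappa\eta}a\,\mathbb E\|\Delta\|_D^2\le-\frac{\kappa\eta}a\|\zeta\|_D^2+\frac{C\eta^2V}a ,$$

because $S\le4$ and $\kappa\eta\le1$.

Add the four bounds. The terms in $\|\zeta\|_D^2$ cancel, and $\sum_i\pi_i\le G$. ∎

### A.4 Proof of Proposition 3.4

We may assume $\alpha\kappa\le1/8$, since otherwise the claim is vacuous for $C\ge64$. Let

$$n_t=1+\alpha\sum_{s<t}\tilde\lambda_{s,i}/a_{s+1}.$$

This sequence is increasing, and $n_{t+1}$ is known before step $t$. By Lemma A.1(b),

$$z_i'-n'=z_i-n+z_i(r_i-\mathbb Er_i)/\bar r .$$

Put $Y=z_i/n-1$, so that $Y_0=0$. While $S\le4$ and $|Y|\le1/2$, Lemma A.1(c) gives $\mathbb E(Y')^2\le Y^2+C\alpha^2\kappa^2$. Stop when either condition fails, and apply Markov's inequality and Lemma A.2. ∎

## Appendix B: Details about the Lower Bounds

Fix a set $J$ of $k$ coordinates with $\lambda_jR^2\ge9\epsilon$. Let $\omega\in\mathbb R^d$ have independent uniform signs on $J$ and zeros elsewhere, and let $\omega^j$ be $\omega$ with sign $j$ flipped. Set

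$$s^2=9\epsilon/k,\qquad \theta^*=sD^{-1/2}\omega ,$$

so that $\|\theta^*\|\le R$. In both constructions below, the error of an output $\hat\theta$ is $\frac12\|D^{1/2}\hat\theta-s\omega\|^2$.

Let $\hat P$ be the orthogonal projection onto the span of $D^{1/2}\hat\theta$. Since $2\epsilon<ks^2/4$,

$$\text{error}\le\epsilon\quad\Longrightarrow\quad\|\hat P\omega\|^2>3k/4. \tag{6}$$

We include the method's random seed in its transcript. Both proofs end by applying Lemma B.1.

### B.1 Proof of Theorem 4.1

Take $J=\{1,\dots,k\}$, and suppose $KT<10^{-6}k^2(1+\sigma^2/\epsilon)$.

Write $\xi_t=D^{-1/2}x_t\sim\mathcal N(0,I)$ for the whitened feature vector. Let $P_t$ project onto the span of the $K$ query points of step $t$, each multiplied by $D^{1/2}$. We reveal $(P_t\xi_t,y_t)$, which determines all $K$ losses. Given the past and $P_t\xi_t$,

$$y_t\sim\mathcal N\Big(s\langle P_t\xi_t,\omega\rangle,\ \ \sigma^2+s^2\big(k-\|P_t\omega\|^2\big)\Big).$$

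If $\sigma^2<9\epsilon$, modify this experiment by replacing $k-\|P_t\omega\|^2$ with its maximum with $k/4$. Otherwise leave it unchanged. In both cases the variance is at least $v_0=(\sigma^2+ks^2)/4$.

Two Gaussians with variances $v_1,v_2\ge v_0$ and means differing by $b$ have KL divergence at most

$$\frac{b^2}{2v_0}+\frac{(v_1-v_2)^2}{2v_0^2}.$$

Fix $P=P_t$. Flipping sign $j$ changes the mean by $2s(P\xi_t)_j$ in absolute value, which has second moment $4s^2P_{jj}$. It changes the variance by at most $4s^2(|(P\omega)_j|+P_{jj})$.

We have $\sum_jP_{jj}\le K$, $\sum_{j\in J}P_{jj}^2\le k$ and $\|P\omega\|^2\le k$. Summed over $j\in J$, the divergences of one step are therefore at most

$$\frac{2Ks^2}{v_0}+\frac{32ks^4}{v_0^2}\le\frac{130Ks^2}{v_0}\le\frac{4680K}{k(1+\sigma^2/\epsilon)} .$$

By the chain rule, the transcript laws satisfy $\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le k/100$.

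If $\sigma^2\ge9\epsilon$, apply Lemma B.1 to $\hat P$ and use (6).

If $\sigma^2<9\epsilon$, then $T+1\le k^2$, and we apply Lemma B.1 to $P_0,\dots,P_{T-1},\hat P$ in the modified experiment. The true and modified experiments can be coupled to agree until some $\|P_t\omega\|^2$ exceeds $3k/4$. So the lemma also bounds the probability of an accurate output in the true experiment.

In both cases that probability, averaged over $\omega$, is below $1/4$. The method therefore fails on some problem. ∎

### B.2 Proof of Theorem 4.3

The claim is trivial for $\sigma=0$. For $\sigma>0$, take

$$\mathcal L(\theta;\xi)=\tfrac12\|\theta-\theta^*\|_D^2+\langle\xi,\theta\rangle,\qquad \xi\sim\mathcal N(0,\sigma^2D).$$

Both assumptions hold with $\kappa=1$. Given the past and $u=u_t$,

$$p_t\sim\mathcal N\big(\langle D(\theta_t-\theta^*),u\rangle,\ \sigma^2\|u\|_D^2\big).$$

Flipping sign $j$ changes the mean by $2s\sqrt{\lambda_j}\,|u_j|$ in absolute value. Also $\|u\|_D^2\ge\lambda_3(u_1^2+u_2^2+u_3^2)$, and the reciprocal of a $\chi_3^2$ variable has mean 1. Since $j>3$, the expected divergence of one step is at most $2s^2\lambda_j/(\sigma^2\lambda_3)$. Hence

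$$\sum_{j\in J}\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le\frac{18\,T\epsilon\sum_{j\in J}\lambda_j}{k\sigma^2\lambda_3}.$$

If $T$ is below the stated bound, this is at most $k/100$. Lemma B.1 and (6) then show that the method fails on some problem. ∎

### B.3 A Testing Lemma

**Lemma B.1.** *Let $k\ge200$, and let $Y$ have law $\mathbb P_\omega$ given $\omega$. Suppose $\sum_{j\in J}\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le k/100$ for every $\omega$. Let $Y$ determine at most $k^2$ orthogonal projections, each of rank at most $k/8$. Then the probability that one of them satisfies $\|P\omega\|^2>3k/4$ is below $1/4$.*

*Proof.* For a fixed projection $P$ and $g\sim\mathcal N(0,I)$,

$$\mathbb E_\omega\exp(\|P\omega\|^2/4)=\mathbb E_g\mathbb E_\omega\exp\big(\langle Pg,\omega\rangle/\sqrt2\big)\le\mathbb E_g\exp(\|Pg\|^2/4)\le2^{k/16}.$$

If $Y$ were independent of $\omega$, the event would therefore have probability at most

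$$k^2\,2^{k/16}\exp(-3k/16)\le\exp(-k/16).$$

Independence of the signs and convexity of the divergence give

$$I(\omega;Y)\le\sum_jI(\omega_j;Y\mid\omega_{-j})\le\sum_j\mathbb E_\omega\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le k/100 .$$

Fano's inequality states that an event of probability at most $p_0$ under independence has probability at most $(I(\omega;Y)+\log2)/\log(1/p_0)$ under the joint law. Here this is at most

$$\frac{k/100+\log2}{k/16}<\frac14. \qquad ∎$$
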